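# An Elementary Proof of the Anti-Standard AEPs for Cone-Restricted Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Chitambar showed that the asymptotic equipartition properties (AEPs) of the max-relative entropy and the conditional min-entropy can fail when the positive semidefinite cone is replaced by a smaller cone. We obtain their three criteria for this failure as cases of one theorem, valid for every finite-dimensional state and every sequence of closed convex cones containing the identity. It says that the regularized min-entropy exceeds the conditional entropy at every smoothing parameter if and only if a certain overlap with the cones decays faster than an explicit exponential rate. The proof uses compactness and one directional derivative, and it invokes no duality theorem. The original statements need some care: the converse is false if read at one fixed positive smoothing parameter, and the conditional criteria depend on the local dimensions and on the sign convention for the dual variable. We settle each point, giving the exact fixed-parameter criterion for pure states. We also shorten the proof of the communication value formula for cones stable under completely positive maps on the assisting system.

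## 1. Introduction

One-shot entropies describe what can be done with a single copy of a quantum resource. They connect to Shannon theory through the AEP: on many independent copies, the smooth min-entropy per copy tends to the conditional von Neumann entropy [2]. Both the min-entropy [3] and the max-relative entropy [4] are defined by an operator inequality, so one may ask how much of this connection depends on the order being used. The question became operational when the separable cone was found to describe the communication value of a channel [5].

George and Chitambar [1] studied it for general cones. Their main result consists of three *anti-standard AEPs* [1, Theorems 1–3], one for the max-relative entropy and one for each ordering of the conditional min-entropy. Each equates failure of the AEP on a pure state with exponential decay of an overlap between that state and the cones.

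Their proofs, the only ones we know, rest on two conic programs, for each of which strong duality is obtained from Slater's theorem. The conditional criteria also pass through the Choi isomorphism, adjoint channels and a singlet fraction formula. We show that none of this is needed. The max-relative entropy in question is a min-entropy with a trivial conditioning system, so there is only one quantity to study. An almost optimal dual variable for it can be written down from the maximizer of a quadratic function. Taking $n$-th roots then gives all three criteria.

> **Summary of Main Results.** All spaces are finite-dimensional, and all cones are closed, convex and contain the identity.
>
> 1. One criterion, valid for every state, decides whether the regularized restricted min-entropy exceeds the conditional entropy at all smoothing parameters (Theorem 2). Its complete proof is Lemma 1 and one further paragraph.
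> 2. The three anti-standard AEPs of [1] are special cases (Corollaries 3 and 4). For unequal local dimensions, one of the printed statements needs an interpretation and one needs a corrected threshold.
> 3. At a single positive smoothing parameter, the overlap condition is sufficient but not necessary (Proposition 5). For pure states, the exact condition concerns a hypothesis testing error (Theorem 6).
> 4. For cones stable under completely positive maps on the assisting system, Lemma 1 gives a short proof of the communication value formula of [1] (Theorem 8).

## 2. Notation & Background

We write $\mathrm{Herm}(A)$, $\mathrm{Pos}(A)$ and $\mathrm D(A)$ for the Hermitian operators, positive semidefinite operators and states on a space $A$ of dimension $d_A$. The maximally mixed state is $\pi_A=I_A/d_A$. We use $\langle X,Y\rangle=\mathrm{Tr}[X^*Y]$, with norm $\|\cdot\|_2$. Subscripts on an operator denote marginals. A pure state $|\psi\rangle\langle\psi|$ is written $\psi$. Logarithms and exponentials have base two.

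Throughout, a *cone* is a closed convex cone $\mathcal K\subseteq\mathrm{Pos}$ with $I\in\mathcal K$. This is weaker than the assumption $I\in\mathrm{Relint}(\mathcal K)$ under which [1] proves duality. Every element of $\mathcal K$ is a nonnegative multiple of a state in $\mathcal K$, so the dual cone is
$$
\mathcal K^*=\{W\in\mathrm{Herm}:\ \langle W,\sigma\rangle\ge0\text{ for all }\sigma\in\mathcal K\cap\mathrm D\}.
$$

The smoothing ball $\mathscr B^\varepsilon(\rho)$ consists of the subnormalized states within purified distance $\varepsilon$ of $\rho$. It contains $\rho$, and $\mathscr B^0(\rho)=\{\rho\}$. For a pure state it is
$$
\mathscr B^\varepsilon(\psi)=\{\tilde\rho\ge0:\ \mathrm{Tr}\,\tilde\rho\le1,\ \langle\psi,\tilde\rho\rangle\ge1-\varepsilon^2\}.\tag{1}
$$

## 3. Cone-Restricted Entropies

### 3.1 Definitions

For $P,Q\ge0$, the restricted entropies are
$$
\exp D^{\mathcal K}_{\max}(P\|Q)=\inf\{\gamma\in\mathbb R:\ \gamma Q-P\in\mathcal K^*\},
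$$
$$
\exp\big(-H^{\mathcal K}_{\min}(A|B)_P\big)=\inf\{\mathrm{Tr}\,Y:\ Y\in\mathrm{Herm}(B),\ I_A\otimes Y-P\in\mathcal K^*\}.\tag{2}
$$
Their smoothed versions are the minimum of $D^{\mathcal K}_{\max}$ and the maximum of $H^{\mathcal K}_{\min}$ as $P$ ranges over $\mathscr B^\varepsilon(\rho)$. Taking $B=\mathbb C$ and $Y=\gamma/d_A$ gives
$$
D^{\varepsilon,\mathcal K}_{\max}(\rho\|\pi_A)=\log d_A-H^{\varepsilon,\mathcal K}_{\min}(A|\mathbb C)_\rho.\tag{3}
$$

Program (2) is the one on which the proofs in [1] rely. That paper first introduces the min-entropy with $Y\ge0$ and then identifies the two forms. They agree when $B=\mathbb C$, and more generally when $I_A\otimes\mathrm{Pos}(B)\subseteq\mathcal K$, since every feasible $Y$ is then positive. For other cones they can differ, and the Appendix treats the form with $Y\ge0$.

### 3.2 The Min-Entropy as a Support Function

Define
$$
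\mathcal T(\mathcal K)=\{\sigma\in\mathcal K\cap\mathrm D(A\otimes B):\ \sigma_B=\pi_B\}.
$$
This set is compact and convex, and it contains $\pi_{AB}$.

**Lemma 1.** *For every cone $\mathcal K$ and every $P\in\mathrm{Pos}(A\otimes B)$,*
$$
\exp\big(-H^{\mathcal K}_{\min}(A|B)_P\big)=d_B\max_{\sigma\in\mathcal T(\mathcal K)}\langle P,\sigma\rangle .
$$

*Proof.* If $Y$ is feasible in (2) and $\sigma\in\mathcal T(\mathcal K)$, then $\mathrm{Tr}\,Y=d_B\langle I\otimes Y,\sigma\rangle\ge d_B\langle P,\sigma\rangle$. This proves "$\ge$".

For "$\le$", take $t\in\mathbb N$ and let $\sigma^t$ maximize
$$
\langle P,\sigma\rangle-\tfrac t2\|\sigma_B-\pi_B\|_2^2
$$
over $\mathcal K\cap\mathrm D$. Put $Z=t(\sigma^t_B-\pi_B)$. Then $\mathrm{Tr}\,Z=0$, so $\langle Z,\sigma_B^t\rangle=t\|\sigma_B^t-\pi_B\|_2^2\ge0$. The derivative of the objective at $\sigma^t$ towards any $\sigma\in\mathcal K\cap\mathrm D$ is nonpositive, which gives
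$$
\langle P-I\otimes Z,\sigma\rangle\le\langle P-I\otimes Z,\sigma^t\rangle\le\langle P,\sigma^t\rangle .
$$
Hence $Y=Z+\langle P,\sigma^t\rangle I_B$ is feasible, and $\mathrm{Tr}\,Y=d_B\langle P,\sigma^t\rangle$.

Comparing the objective at $\sigma^t$ and at $\pi_{AB}$ gives $\frac t2\|\sigma_B^t-\pi_B\|_2^2\le\mathrm{Tr}\,P$. So a subsequence of $(\sigma^t)$ converges to a point of $\mathcal T(\mathcal K)$, which proves "$\le$". ∎

When $B=\mathbb C$ we have $Z=0$, and the lemma only restates the definition of the dual cone.

### 3.3 Relation to Earlier Work

The identity in Lemma 1 is known. It is due to König, Renner and Schaffner for the positive cone [3]. It appears in [5] for the separable cone, and in [1, Section 3] under the relative interior assumption. The case $B=\mathbb C$ is Johnston's description of conic norms [6, Proposition 5.2.4], which is quoted in [1, Section 11]. Related formulas for locally measured max-divergences are given in [7].

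Producing a multiplier from a quadratic penalty is a classical device in optimization; see McShane [8]. We use it in place of the duality theory, and then apply the resulting identity directly, without translating it into a statement about channels.

## 4. Small Overlap Is Equivalent to Failure of the AEP

Fix a state $\rho_{AB}$ and cones $\mathcal K^{(n)}\subseteq\mathrm{Pos}(A^n\otimes B^n)$, given for all large $n$. Set
$$
s_n=\max_{\sigma\in\mathcal T(\mathcal K^{(n)})}\langle\rho^{\otimes n},\sigma\rangle,\qquad
\theta=\frac{\exp(-H(A|B)_\rho)}{d_B}.
$$
The cones for different $n$ are unrelated, so regularized limits need not exist. We use lower and upper limits, which agree with the limits written in [1] whenever those exist.

**Theorem 2.** *The following are equivalent.*

1. *$s_n=O(c^n)$ for some $0<c<\theta$.*
2. *$\liminf_n\frac1nH^{\mathcal K^{(n)}}_{\min}(A^n|B^n)_{\rho^{\otimes n}}>H(A|B)_\rho$.*
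3. *For every $\varepsilon\in[0,1]$, $\ \liminf_n\frac1nH^{\varepsilon,\mathcal K^{(n)}}_{\min}(A^n|B^n)_{\rho^{\otimes n}}>H(A|B)_\rho$.*

*Proof.* By Lemma 1,
$$
\tfrac1nH^{\mathcal K^{(n)}}_{\min}(A^n|B^n)_{\rho^{\otimes n}}=H(A|B)_\rho+\log\frac{\theta}{s_n^{1/n}}.\tag{4}
$$
So Items 1 and 2 both say that $\limsup_n s_n^{1/n}<\theta$. Smoothing cannot decrease the min-entropy, so Item 2 implies Item 3. Item 3 at $\varepsilon=0$ is Item 2. ∎

### 4.1 The Max-Divergence

**Corollary 3** ([1, Theorem 1]). *Let $\psi\in\mathrm D(A)$ be pure and let $\mathcal K^{(n)}\subseteq\mathrm{Pos}(A^n)$ be cones. The inequality*
$$
\limsup_n\tfrac1nD^{\varepsilon,\mathcal K^{(n)}}_{\max}(\psi^{\otimes n}\|\pi^{\otimes n})<D(\psi\|\pi)
$$
*holds for every $\varepsilon\in[0,1]$ if and only if $\max_{\sigma\in\mathcal K^{(n)}\cap\mathrm D}\langle\psi^{\otimes n},\sigma\rangle=O(c^n)$ for some $0<c<1$.*

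*Proof.* Take $B=\mathbb C$, so that $\theta=1$. Apply Theorem 2 and (3), with $D(\psi\|\pi)=\log d_A$. ∎

The hypothesis $\psi^{\otimes n}\notin\mathcal K^{(n)}$ of [1] is not needed.

### 4.2 The Conditional Min-Entropy

Let $d_C=\min\{d_A,d_B\}$, and let $\tau=\tau_{AB}$ be the standard maximally entangled state of Schmidt rank $d_C$.

**Corollary 4** ([1, Theorems 2 and 3]). *For $\rho=\tau$, the lower limit*
$$
\liminf_n\tfrac1nH^{\varepsilon,\mathcal K^{(n)}}_{\min}(A^n|B^n)_{\tau^{\otimes n}}
$$
*differs from $H(A|B)_\tau$ for every $\varepsilon\in[0,1]$ if and only if $s_n=O(c^n)$ for some $0<c<d_C/d_B$. The same holds with $A$ and $B$ exchanged throughout.*

*Proof.* Here $H(A|B)_\tau=-\log d_C$, so $\theta=d_C/d_B$. If $\Pi$ projects onto the support of $\tau_B$, then $\tau^{\otimes n}\le I\otimes\Pi^{\otimes n}$, and therefore $s_n\le\theta^n$. By (4), the lower limit is never below $H(A|B)_\tau$. Thus "differs from" means "exceeds", and Theorem 2 applies. ∎

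The corollary matches the printed statements as follows.

- **Theorem 2 of [1], with $d_A=d_B$.** That statement constrains the $A$ marginal and assumes that the cones are invariant under swapping and transposing. This operation fixes $\tau^{\otimes n}$ and exchanges the two marginal constraints, so its overlap equals $s_n$.
- **Theorem 2 of [1], with $d_A\ne d_B$.** The printed cone acts on two copies of $A^n$, so by itself it does not define an entropy on $A^nB^n$. The proof there bounds the singlet fraction achievable by channels $\Psi:B^n\to A^n$ whose adjoint has its Choi operator in the cone. These Choi operators form the set $d_B^n\,\mathcal T(\mathcal K^{(n)})$, so that singlet fraction is $(d_B/d_A)^ns_n$. For this quantity our threshold becomes the printed one, $d_C/d_A$.
- **Theorem 3 of [1].** This is the exchanged statement. Its printed threshold $1$ equals our $d_C/d_A$ when $d_A\le d_B$. When $d_A>d_B$ the correction is necessary: the full positive cone has overlap at most $(d_B/d_A)^n$, yet it satisfies the AEP.

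This completes the proof of the anti-standard AEPs. It does not depend on any later section.

## 5. A Fixed Smoothing Parameter

The statements in [1] can also be read as asserting an equivalence for each $\varepsilon$ separately. Theorem 2 gives the forward implication under that reading. The converse is false, because smoothing can destroy a subexponential overlap.

**Proposition 5.** *Let $A=B=\mathbb C^2$ and $\rho=\tau$. There are cones, invariant under swapping and transposing, with $I\in\mathrm{Relint}(\mathcal K^{(n)})$ and $\tau^{\otimes n}\notin\mathcal K^{(n)}$, for which the overlap conditions of Corollaries 3 and 4 fail. Nevertheless, for every $\varepsilon\in(0,1)$,*
$$
\lim_n\tfrac1nD^{\varepsilon,\mathcal K^{(n)}}_{\max}(\tau^{\otimes n}\|\pi_{AB}^{\otimes n})=0<2=D(\tau\|\pi_{AB}),
$$
$$
\lim_n\tfrac1nH^{\varepsilon,\mathcal K^{(n)}}_{\min}(A^n|B^n)_{\tau^{\otimes n}}=1>-1=H(A|B)_\tau .
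$$

*Proof.* Let $n\ge2$ and $N=2^n$. Choose $|v\rangle=N^{-1/2}\sum_i\pm|ii\rangle$ with signs summing to $2\lceil N/(2n)\rceil$. Then $q_n=\langle v,\tau^{\otimes n}\rangle$ lies in $(0,1)$, and $q_n\sim n^{-2}$. The cone
$$
\mathcal K^{(n)}=\{av+b(I-v):a,b\ge0\}
$$
has the listed properties. All of its states have maximally mixed marginals, so every overlap in question equals $s_n$. Since $s_n\ge q_n$, it does not decay exponentially.

Let $|w\rangle$ be the normalized component of $|\tau\rangle^{\otimes n}$ orthogonal to $|v\rangle$. Then $\langle w,\tau^{\otimes n}\rangle=1-q_n$, so $w\in\mathscr B^\varepsilon(\tau^{\otimes n})$ for large $n$. Its largest overlap with a state of the cone is $1/(N^2-1)$. On the other hand, every element of the ball has overlap at least $(1-\varepsilon^2)/N^2$ with $\pi_{AB}^{\otimes n}$. Lemma 1 and (3) give both limits. ∎

For pure states, the right replacement for the overlap is the error of a test against the whole set $\mathcal T=\mathcal T(\mathcal K)$:
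$$
\beta_\delta(\psi\|\mathcal T)=\min\Big\{\max_{\sigma\in\mathcal T}\langle M,\sigma\rangle:\ 0\le M\le I,\ \langle M,\psi\rangle\ge1-\delta\Big\}.
$$
The two steps below have precedents. A reduction to rank-one tests appears in Owari and Hayashi [9, Lemma 5] for a particular composite problem. Exact testing errors for suitable reference states appear in Takagi, Regula and Wilde [10, Proposition 6].

**Theorem 6.** *For pure $\psi_{AB}$ and $\varepsilon\in[0,1)$,*
$$
\exp\big(-H^{\varepsilon,\mathcal K}_{\min}(A|B)_\psi\big)=d_B\,\beta_{\varepsilon^2}(\psi\|\mathcal T).
$$
*Suppose also that a compact group of unitaries preserves $\mathcal T$ under conjugation, and that its fixed vectors are exactly the multiples of $|\psi\rangle$. Then $\beta_{\varepsilon^2}(\psi\|\mathcal T)=(1-\varepsilon^2)s$, where $s=\max_{\sigma\in\mathcal T}\langle\psi,\sigma\rangle$.*

*Proof.* By (1), every element of $\mathscr B^\varepsilon(\psi)$ is an admissible test. Conversely, given an admissible $M$, put $\tilde\rho=M\psi M/\langle M,\psi\rangle$. Then:

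- $\langle\psi,\tilde\rho\rangle=\langle M,\psi\rangle\ge1-\varepsilon^2$;
- $\mathrm{Tr}\,\tilde\rho\le1$, because $M^2\le M$;
- $\tilde\rho\le M$, by the Cauchy–Schwarz inequality.

So the two minimizations have the same value, and Lemma 1 gives the first claim.

For the second, let $\sigma$ attain $s$ and take the Haar average $\bar\sigma=\int U\sigma U^*\,dU\in\mathcal T$. The operator $\int U\,dU$ projects onto the fixed vectors, so it equals $\psi$. Hence $\bar\sigma|\psi\rangle=\psi\sigma|\psi\rangle=s|\psi\rangle$, which gives $\bar\sigma\ge s\psi$. Every admissible test therefore has error at least $(1-\varepsilon^2)s$, and $M=(1-\varepsilon^2)\psi$ attains this value. ∎

Consequently, for pure $\rho=\psi$ and one fixed $\varepsilon<1$, the inequality in Item 3 of Theorem 2 holds exactly when
$$
\beta_{\varepsilon^2}\big(\psi^{\otimes n}\|\mathcal T(\mathcal K^{(n)})\big)=O(c^n)\quad\text{for some }0<c<\theta.
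$$
If the symmetry hypothesis holds for each $n$, this is again the condition on $s_n$.

We apply this to entanglement and coherence. Let $\mathrm{Ent}_r$ be the cone generated by pure states of Schmidt rank at most $r$. Let $\mathrm{Coh}_r$ be the cone generated by pure states with at most $r$ nonzero coordinates in a fixed product basis, and let $|\varsigma\rangle=d^{-1/2}\sum_i|i\rangle$.

**Corollary 7.** *For $d_A=d_B=d$, integers $1\le r_n\le d^n$ and $\varepsilon\in[0,1)$,*
$$
-H^{\varepsilon,\mathrm{Ent}_{r_n}}_{\min}(A^n|B^n)_{\tau^{\otimes n}}
=D^{\varepsilon,\mathrm{Coh}_{r_n}}_{\max}(\varsigma^{\otimes n}\|\pi^{\otimes n})
=\log\big((1-\varepsilon^2)r_n\big).
$$
*On these states, each AEP therefore holds if and only if $r_n^{1/n}\to d$.*

*Proof.* In both cases, Cauchy–Schwarz bounds the overlap with a generating pure state by $r_n/d^n$. A uniform superposition of $r_n$ terms attains the bound. In the first case, averaging over $U\otimes\bar U$ preserves the cone and the overlap, and makes the marginals maximally mixed. So $s_n=r_n/d^n$ in both cases. Apply Theorem 6 with the group $\{U\otimes\bar U\}$ and the group of basis permutations, respectively. ∎

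## 6. The Communication Value with Restricted Measurements

Lemma 1 also gives a short route to the operational result of [1, Section 9]. Fix $B$ and suppose that a cone $\mathcal K(R\otimes B)$ is given for every $R$. Assume that $\Lambda\otimes\mathrm{id}_B$ maps $\mathcal K(R\otimes B)$ into $\mathcal K(R'\otimes B)$ whenever $\Lambda:R\to R'$ is completely positive.

For a channel $\mathcal N:A\to B$, define
$$
\mathrm{cv}^{\mathcal K}(\mathcal N)=\sup\sum_x\big\langle\Pi^x,(\mathrm{id}_R\otimes\mathcal N\circ\mathcal E^x)(\varphi_{RA'})\big\rangle .
$$
The supremum runs over shared states $\varphi$, finite families of channels $\mathcal E^x:A'\to A$, and POVMs $\{\Pi^x\}\subset\mathcal K(R\otimes B)$. Write $\phi^+=\sum_{i,j}|ii\rangle\langle jj|$ and $J_{\mathcal N}=(\mathrm{id}\otimes\mathcal N)(\phi^+)$.

The lower bound below is the dense coding protocol of [1, 5]. The upper bound turns a code into a single operator, as in [1, 5] and earlier in Matthews and Wehner [11, Proposition 20]. One use of Choi's theorem replaces the reduction in [1] through Nielsen's theorem and Kraus decompositions.

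**Theorem 8** ([1]). *Under these assumptions, $\mathrm{cv}^{\mathcal K}(\mathcal N)=\exp\big(-H^{\mathcal K}_{\min}(A|B)_{J_{\mathcal N}}\big)$.*

*Proof.* By Lemma 1, the right side is the maximum of $\langle J_{\mathcal N},X\rangle$ over $X\in\mathcal K(A\otimes B)$ with $X_B=I_B$.

Given a strategy, define $\Lambda_x:A\to R$ by
$$
(\Lambda_x\otimes\mathrm{id})(\phi^+)=(\mathrm{id}\otimes\mathcal E^x)(\varphi).
$$
The right side is positive, so $\Lambda_x$ is completely positive by Choi's theorem. Tracing out the second factor gives $\Lambda_x(I)=\varphi_R$. The receiver holds $(\Lambda_x\otimes\mathrm{id})(J_{\mathcal N})$, so the score is $\langle J_{\mathcal N},X\rangle$ with
$$
X=\sum_x(\Lambda_x^*\otimes\mathrm{id})(\Pi^x)\in\mathcal K(A\otimes B).
$$
For every Hermitian $Y$ we have $\langle I\otimes Y,X\rangle=\sum_x\langle\varphi_R\otimes Y,\Pi^x\rangle=\mathrm{Tr}\,Y$. Thus $X_B=I_B$.

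Conversely, take such an $X$. Let $W$ range over the $d_A^2$ Weyl unitaries, which satisfy $\sum_WWMW^*=d_A\mathrm{Tr}[M]I$. The operators $d_A^{-1}(W\otimes I)X(W\otimes I)^*$ then form a POVM in the cone. Share $\phi^+/d_A$ and encode the message $W$ with $W^{\mathsf T}$. The receiver holds $d_A^{-1}(W\otimes I)J_{\mathcal N}(W\otimes I)^*$, so each of the $d_A^2$ messages contributes $d_A^{-2}\langle J_{\mathcal N},X\rangle$. ∎

## 7. Conclusion

The three anti-standard AEPs follow from the single identity (4), whose proof is one elementary maximization. They hold as equivalences when failure is required at every smoothing parameter. At one fixed positive parameter, the criterion for pure states is a hypothesis testing error, and it reduces to the overlap under a symmetry that the entanglement and coherence examples possess. We have not treated the extended min-entropy of bipartite channels or the other results of [1].

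## Appendix: The Convention $Y\ge0$

If (2) is restricted to $Y\ge0$, then Lemma 1 and Theorem 2 hold with $\mathcal T(\mathcal K)$ replaced by $\{\sigma\in\mathcal K:\sigma_B\le\pi_B\}$.

Only the lemma needs checking. Its lower bound follows from $\mathrm{Tr}\,Y\ge d_B\langle Y,\sigma_B\rangle\ge d_B\langle P,\sigma\rangle$. For the upper bound, let $\sigma^t$ maximize
$$
\langle P,\sigma\rangle-\tfrac t2\|(\sigma_B-\pi_B)_+\|_2^2
$$
over the subnormalized states in $\mathcal K$, where $M_+$ is the positive part of $M$. The gradient of $\frac12\|M_+\|_2^2$ is $M_+$. So, with $Z=t(\sigma^t_B-\pi_B)_+$, the point $\sigma^t$ also maximizes $\langle P-I\otimes Z,\sigma\rangle$ over that set. The maximum $\lambda$ is nonnegative, because $\sigma=0$ is allowed. Thus $Y=Z+\lambda I$ is positive and feasible, and
$$
\mathrm{Tr}\,Y=d_B\big(\langle P,\sigma^t\rangle-\langle Z,\sigma^t_B-\pi_B\rangle\big)\le d_B\langle P,\sigma^t\rangle .
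$$
The penalty is bounded as before, so every limit point of $(\sigma^t)$ satisfies $\sigma_B\le\pi_B$. This proves the claim.

The change of set cannot be avoided. Let $d_A=d_B=d\ge2$ and $N=d^n$, and put
$$
\omega=(1-1/N)\tau^{\otimes n}+N^{-1}|00\rangle\langle00|,\qquad
\mathcal K^{(n)}=\mathrm{Pos}\cap\mathrm{span}\{I,\omega\}.
$$
This cone is invariant under swapping and transposing, and has $I$ in its relative interior. Its only state with a maximally mixed marginal is $I/N^2$, so $s_n=N^{-2}$ and the overlap condition of [1] holds. However, $\omega_B\le2I/N$, so every feasible $Y\ge0$ satisfies
$$
\tfrac2N\mathrm{Tr}\,Y\ge\langle Y,\omega_B\rangle\ge\langle\tau^{\otimes n},\omega\rangle\ge\tfrac12 .
$$
Under this convention the unsmoothed min-entropy is therefore at most $-n\log d+2$, and its rate does not exceed $H(A|B)_\tau$.

## References

[1] I. George and E. Chitambar, *Cone-restricted information theory*, arXiv:2206.04300 (2022). Numbering refers to the arXiv version.

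[2] M. Tomamichel, R. Colbeck and R. Renner, *A fully quantum asymptotic equipartition property*, IEEE Trans. Inf. Theory 55 (2009).

[3] R. König, R. Renner and C. Schaffner, *The operational meaning of min- and max-entropy*, IEEE Trans. Inf. Theory 55 (2009).

[4] N. Datta, *Min- and max-relative entropies and a new entanglement monotone*, IEEE Trans. Inf. Theory 55 (2009).

[5] E. Chitambar, I. George, B. Doolittle and M. Junge, *The communication value of a quantum channel*, arXiv:2109.11144 (2021).

[6] N. Johnston, *Norms and cones in the theory of quantum entanglement*, PhD thesis, University of Guelph (2012).

[7] T. Rippchen, S. Sreekumar and M. Berta, *Locally-measured Rényi divergences*, arXiv:2405.05037 (2024).

[8] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly 80 (1973).

[9] M. Owari and M. Hayashi, *Local hypothesis testing between a pure bipartite state and the white noise state*, arXiv:1006.2744 (2010).

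[10] R. Takagi, B. Regula and M. M. Wilde, *One-shot yield-cost relations in general quantum resource theories*, arXiv:2110.02212 (2021).

[11] W. Matthews and S. Wehner, *Finite blocklength converse bounds for quantum channels*, arXiv:1210.4722 (2012).
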